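# Spurious sparsity in preconditioned stochastic gradient Langevin dynamics with spike-and-slab priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Langevin dynamics with the RMSprop preconditioner is used for Bayesian sparse learning under spike-and-slab priors. Its correction term is dropped, and the forgetting rate $\omega_k$ of the preconditioner is sent to zero to compensate. In this work, we determine which inclusion probabilities such a sampler reports. Let $\epsilon_k$ be the step size, $r=\lim\omega_k/\epsilon_k$, and $v_0$ the width of the spike. In every dimension, and for every likelihood with bounded mini-batch gradients, we show that the sampler is asymptotically unbiased exactly when $r=0$, and that its bias is small exactly when $r/v_0$ is small. Beyond this threshold the preconditioner discards every variable. For fixed $0<r<\infty$ and $v_0\to0$, each reported inclusion probability is asymptotic to $\frac{2\delta}{1-\delta}\sqrt{v_0/(rv_1)}$, where $\delta$ and $v_1$ are the weight and variance of the slab. This expression does not involve the data, while the true inclusion probabilities stay bounded away from zero.

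## 1. Introduction

Stochastic gradient Langevin dynamics (SGLD) [1] samples a posterior using mini-batch gradients. When the parameters have different scales, it is common to divide each step by the root of a moving average of squared gradients. This is preconditioned SGLD (PSGLD) [2]. A state-dependent preconditioner requires an extra drift $\Gamma$, which is omitted in practice. The analyses in [2, 3] bound the resulting error in terms of the forgetting rate of the moving average alone.

Spike-and-slab priors produce very different scales by design. Building on [4, 5], Wang, Deng and Lin [6] combine PSGLD with a Laplace spike and a Gaussian slab. They let the forgetting rate $\omega_k$ tend to zero, and argue that the error from omitting $\Gamma$ then disappears. They impose no relation between $\omega_k$, the step size and the prior.

Later work shows that the omission can be serious. The closest result is due to Rensmeyer and Niggemann [7]. In one dimension, with full gradients and a fixed forgetting rate, they identify the small-step stationary law as the posterior divided by the preconditioner. They also ask how slow an adaptation must be to avoid this distortion. For a scalar adaptive step, Leimkuhler, Lohmann and Whalley [8] remove the distortion by reweighting. There are convergence results for diminishing adaptation [9], for preconditioners that are learned and then applied [10], and for preconditioners given as functions of time and position [11]. Two-time-scale stochastic approximation [12] suggests that $\omega_k=o(\epsilon_k)$ should suffice for PSGLD. However, we know of no necessary and sufficient condition, and of no analysis of the effect on variable selection.

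This work asks whether the preconditioner itself selects variables. There is a heuristic reason to expect so. The squared gradient is about $v_0^{-2}$ in the spike and of order one in the slab. When a parameter leaves the spike, its moving average decays and its step grows exponentially, so it returns after too few iterations. Kar [13] found that a similar decay makes RMSprop, used as an optimizer, underestimate rare tokens.

We prove two results for the discrete mini-batch algorithm, with no convexity assumption and no independence between coordinates. First, the asymptotic bias lies between constant multiples of $\min(1,r/v_0)$ and $\sqrt{r/v_0}$. The forgetting rate must therefore be small compared with *the step size times the spike width*. Second, when $r/v_0$ is large, all reported inclusion probabilities collapse, and we compute their common leading term.

We study limit points of weighted empirical measures, following Lamberton and Pagès [14], and apply the time-change viewpoint of [7, 8] to one coordinate at a time. The upper bound uses the interpolation argument of [15, 16], together with the idea that injected noise hides the mini-batch [17, 18]. We apply these to the joint law of the parameter and the preconditioner, where forgetting costs a fixed amount of entropy per step. This balance resembles those of stochastic thermodynamics [19].

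Sections 2 and 3 describe the posterior and the sampler. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. Three auxiliary results are proved in the appendices.

## 2. The spike-and-slab posterior

Fix $\delta\in(0,1)$ and $v_1>0$, and let $\varphi$ be the $\mathcal N(0,v_1)$ density. The coordinates of $\boldsymbol\beta\in\mathbb R^p$ have independent priors with density
$$m(x)=(1-\delta)\frac{e^{-|x|/v_0}}{2v_0}+\delta\varphi(x).$$
Let $\rho=\delta\varphi/m$ be the conditional probability of the slab, and put $\bar\rho=1-\rho$ and $P=-\log m$. Then
$$P'(x)=\bar\rho(x)\frac{\operatorname{sgn}x}{v_0}+\rho(x)\frac{x}{v_1},\tag{1}$$
with $\operatorname{sgn}0=0$. The posterior is $\Pi=e^{-U}$, where $U(\boldsymbol\beta)=\ell(\boldsymbol\beta)+\sum_jP(\beta_j)$ and $\ell$ is the negative log-likelihood up to a constant. Square brackets denote integrals, so the inclusion probability of variable $j$ is $\Pi[\rho(\beta_j)]$.

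Formula (1) is the prior gradient of [5, 6] when the latent weights are evaluated at the current iterate. Those papers also smooth the latent weights and learn the hyperparameters. We do neither. The target is then exactly $\Pi$, and any asymptotic error comes from the preconditioner.

**Assumption 1.** The function $\ell$ is $C^1$. The mini-batches $\zeta_k$ are i.i.d. on a finite set. The gradient estimator $\mathbf b$ is measurable, $\mathbb E\,\mathbf b(\boldsymbol\beta,\zeta_k)=\nabla\ell(\boldsymbol\beta)$, and $|b_j|\le B$ for all $j$.

Throughout, $C$ denotes constants depending only on $B,\delta,v_1$ and the constant $\eta$ of Algorithm 1. **We always take $v_0$ below a positive threshold depending only on these four numbers.** In proofs we write
$$s=v_0,\qquad a=2s\log(1/s),\qquad I=[-a,a],\qquad \kappa=\frac{\delta\varphi(0)}{1-\delta}.$$

We will use the bounds
$$\min(1/s,|x|/v_1)\le P'(x)\operatorname{sgn}x\le 3/s,\qquad |P'(x)|\le C(1+|x|)\ \text{ for }|x|\ge a.\tag{2}$$
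To check them, note that $\rho/\bar\rho=2\kappa s\exp(|x|/s-x^2/2v_1)$. This gives $\bar\rho\le Cs$ for $a\le|x|\le v_1/s$, and $\rho\le2\kappa se^{-|x|/2s}$ for $|x|\ge3v_1/s$. The remaining cases follow because (1) is a convex combination.

Let $\mathcal Q$ be the class of probability densities on $\mathbb R$ proportional to $me^{-l}$, where $l$ is $B$-Lipschitz. Every $q\in\mathcal Q$ satisfies
$$C^{-1}m(x)e^{-B|x|}\le q(x)\le C\,m(x)e^{B|x|}.\tag{3}$$
Under $\Pi$, the law of one coordinate given any subset of the others belongs to $\mathcal Q$, because integrating out coordinates preserves the Lipschitz bound on the logarithm. In particular,
$$\Pi[\rho(\beta_j)]\ge1/C\quad\text{uniformly in }v_0.\tag{4}$$

## 3. Preconditioned SGLD with a vanishing forgetting rate

Fix $\eta>0$ and let $G(v)=(\eta+\sqrt v)^{-1}$. Operations on vectors are coordinatewise.

> **Algorithm 1 (PSGLD without the correction term).**
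> Given $(\boldsymbol\beta_1,\mathbf V_0)$, repeat for $k=1,2,\dots$:
> 1. $\mathbf g_k\gets P'(\boldsymbol\beta_k)+\mathbf b(\boldsymbol\beta_k,\zeta_k)$.
> 2. $\mathbf V_k\gets(1-\omega_k)\mathbf V_{k-1}+\omega_k\mathbf g_k^2$.
> 3. $\boldsymbol\beta_{k+1}\gets\boldsymbol\beta_k-\epsilon_kG(\mathbf V_k)\mathbf g_k+\sqrt{2\epsilon_kG(\mathbf V_k)}\,\boldsymbol\xi_k$, with $\boldsymbol\xi_k$ standard normal.

The initial pair, the mini-batches and the Gaussian vectors are all independent.

**Assumption 2.** The deterministic sequences $\epsilon_k>0$ and $\omega_k\in(0,1)$ tend to zero, $S_K=\sum_{k\le K}\epsilon_k\to\infty$, and
$$\omega_k/\epsilon_k\to r\in[0,\infty].$$
If $r=\infty$, the ratio is eventually monotone. The initial pair has a bounded, compactly supported density on $\mathbb R^p\times[0,1]^p$.

The initial density is needed only for the upper bound in Theorem 1. By (2), every coordinate satisfies
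$$|g_k|\le4/s,\qquad 0\le V_k\le16/s^2,\qquad s/5\le G(V_k)\le1/\eta.\tag{5}$$

As in [6], the posterior mean of $\phi$ is estimated by $\hat\phi_K=S_K^{-1}\sum_{k\le K}\epsilon_k\phi(\boldsymbol\beta_k)$. We define the asymptotic bias and the reported inclusion probabilities by
$$\Delta=\sup_{\phi}\ \limsup_{K\to\infty}\big|\mathbb E\hat\phi_K-\Pi[\phi]\big|,\qquad \hat\rho_{j,K}=\frac1{S_K}\sum_{k\le K}\epsilon_k\,\rho(\beta_{k,j}).$$
The supremum is over continuous $\phi:\mathbb R^p\to[0,1]$, so $\Delta$ measures error in total variation.

## 4. Convergence results

**Theorem 1.** *Under Assumptions 1 and 2,*
$$C^{-1}\min\Big(1,\frac r{v_0}\Big)\le\Delta\le C^p\sqrt{\frac r{v_0}}.$$
*In particular, $\Delta=0$ if and only if $r=0$. For fixed $p,B,\delta,v_1,\eta$, we have $\Delta\to0$ if and only if $r/v_0\to0$.*

For example, take $\omega_k=c_1(c_2+k)^{-\gamma}$ as in [6], and $\epsilon_k=c_0k^{-\gamma'}$ with $0<\gamma'\le1$. Then Algorithm 1 is asymptotically unbiased exactly when $\gamma>\gamma'$.

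**Theorem 2.** *Under Assumptions 1 and 2, let $r>0$. Almost surely, for each $j$, every limit point $\hat\rho_j$ of $(\hat\rho_{j,K})_K$ satisfies the following.*

*(i) For all $r\in(0,\infty]$, we have $\hat\rho_j\le C\big((v_0/r)^{1/4}+v_0^{1/2}\big)$.*

*(ii) If $r\le R<\infty$, then*
$$\Big|\hat\rho_j-\frac{2\delta}{1-\delta}\sqrt{\frac{v_0}{r\,v_1}}\Big|\le C_R\Big(\frac{v_0}r\Big)^{3/4},$$
*where $C_R$ depends only on $R,B,\delta,v_1,\eta$.*

Theorem 2 should be compared with (4). Its constants do not depend on $p$, and the likelihood enters (ii) only through the remainder.

### 4.1. Limit points of one coordinate

Fix $j$, and let $(x_k,g_k,V_k)$ be the $j$-th coordinates of $(\boldsymbol\beta_k,\mathbf g_k,\mathbf V_k)$. Let $\mu_K$ put mass $\epsilon_k/S_K$ on this triple for each $k\le K$. A generic point is written $(x,g,v)$. The following lemma is proved in Appendix A.

**Lemma 1.** *The sequence $(\mathbb E\mu_K)$ is tight, and so is $(\mu_K)$ almost surely. In either case every limit point $\mu$ satisfies $|g-P'(x)|\le B$ a.e. on $\{x\ne0\}$, and*
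$$\mu\big[G(v)(f''-gf')\big]=0\qquad\text{for } f=f(x)\in C_c^\infty(\mathbb R).\tag{6}$$
*If $r>0$, then with $1/\infty=0$,*
$$r^{-1}\mu\big[G(v)(F_{xx}-gF_x)\big]+\mu\big[(g^2-v)F_v\big]=0\qquad\text{for }F=F(x,v)\in C_c^\infty(\mathbb R^2).\tag{7}$$

Fix such a $\mu$, and define
$$Y=\frac{s}{G(v)},\qquad y=s\sqrt{v+\eta^2},\qquad h=s^2(g^2+\eta^2),\qquad d\nu=\frac{d\mu}Y.$$
The measure $\nu$ describes the coordinate in its own clock. By (2) and (5),
$$s\eta\le y\le Y\le\min(5,\,y+s\eta),\qquad h\le C,\qquad h\le Cs^2(1+x^2)\ \text{ for }x\notin I.\tag{8}$$
In particular $Y\le2y$ and $\mu\le5\nu$.

**Lemma 2.** *The $x$-marginal of $\nu/\nu[1]$ has a density in $\mathcal Q$. If $r>0$, then $\mu[g^2\mid v]=v$, and for all $u>0$,*
$$\nu[1+x^2]\le C,\qquad \nu[\rho;\,|x|\le u]\le Cu,\qquad \nu[\bar\rho;\,I^c]\le Cs^2,\qquad \nu\big[|h-\bar\rho|\big]\le Ca.\tag{9}$$

*Proof.* Let $n$ be the $x$-marginal of $\nu$, and let $\bar g(x)=\nu[g\mid x]$, which is bounded. By (6), the distribution $n'+\bar gn$ is a constant $J$. Thus $n'$ is a locally finite measure, so $n$ is a locally bounded function, and then $n$ is locally Lipschitz. Since $\bar gn$ is integrable, $n(x)=Jx+O(1)$, and $n\ge0$ forces $J=0$. Hence $n(x)=n(0)\exp(-\int_0^x\bar g)$, with $|\bar g-P'|\le B$ a.e. This proves the first claim.

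Put $N=\nu[1]$. By (3), the first three bounds in (9) hold with an extra factor $N$ on the right, and $\nu[\bar\rho]\ge N/C$. On $I$, formula (1) gives $h=\bar\rho^2+O(s)$, so $|h-\bar\rho|\le\rho+Cs$. Off $I$, we have $|h-\bar\rho|\le\bar\rho+Cs^2(1+x^2)$. The fourth bound therefore also holds with a factor $N$.

Now let $r>0$. By (3), $\mu$ has exponential tails. Cutting off and mollifying, we can extend (7) to all $C^2$ functions that, with their derivatives, grow polynomially in $x$. Functions of $v$ alone give $\mu[g^2\mid v]=v$. Consequently $h$ has conditional mean $y^2$ given $v$, under both $\mu$ and $\nu$. Thus
$$N/C\le\nu[\bar\rho]\le\nu[y^2]+CNa\le\mu[Y]+CNa\le5+CNa.$$
Since $a$ is small, $N\le C$. ∎

The next lemma shows that mass outside the spike can only be sustained by violating an identity that the posterior satisfies.

**Lemma 3.** *Let $r>0$. Let $\phi:\mathbb R\to[0,1]$ be $C^2$ and vanish on $I$, with $\phi'$ compactly supported. Then*
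$$\mu[\phi]^2\le Cs+C\,\frac sr\,\big|\mu[\phi''-g\phi']\big|.$$

*Proof.* Apply (7) to $F=(\eta+\sqrt{v+\theta})\,\phi(x)$ with $\theta>0$:
$$\mu\Big[\frac{\phi v}{\sqrt{v+\theta}}\Big]=\mu\Big[\frac{\phi g^2}{\sqrt{v+\theta}}\Big]+\frac2r\,\mu\Big[\frac{\eta+\sqrt{v+\theta}}{\eta+\sqrt v}(\phi''-g\phi')\Big].$$
Consider the first term on the right. The set $\{v\le1\}$ contributes at most $1$, because $\mu[g^2\mid v]=v$. The set $\{v>1\}$ contributes at most $\mu[\phi g^2]\le C$, by (2) and (9). Letting $\theta\to0$ gives
$$\mu[\phi/G]\le C+\frac2r\big|\mu[\phi''-g\phi']\big|.$$
Finally, $\mu[\phi]^2\le\mu[G]\,\mu[\phi/G]$ by Cauchy–Schwarz, and $\mu[G]=s\,\nu[1]\le Cs$. ∎

### 4.2. Proof of Theorem 1

For the lower bound, let $r>0$, and let $\mu$ be a limit point of $\mathbb E\mu_K$. Fix a nonzero smooth $\phi:\mathbb R\to[0,1]$ supported in $[1,2]$. By (3), $\Pi[\phi(\beta_j)]\ge\varrho$ for a constant $\varrho\ge1/C$. Hence $\mu[\phi]\ge\varrho-\Delta$.

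The function $\phi''(\beta_j)-\partial_jU(\boldsymbol\beta)\phi'(\beta_j)$ is continuous and bounded by $C$. Its $\Pi$-mean is zero by integration by parts. Since $\mathbb E[g_k\mid\boldsymbol\beta_k]=\partial_jU(\boldsymbol\beta_k)$, it follows that $|\mu[\phi''-g\phi']|\le C\Delta$.

If $\Delta\le\varrho/2$, Lemma 3 gives
$$\varrho^2/4\le Cs+C(s/r)\Delta.$$
For small $s$ this forces $r<\infty$ and $\Delta\ge r/(Cs)$. The lower bound follows.

The upper bound follows from the next two statements, proved in Appendices B and C. Let $C_\Pi$ be the best constant in the Poincaré inequality $\operatorname{Var}_\Pi f\le C_\Pi\,\Pi[|\nabla f|^2]$.

**Proposition 1.** *If $r<\infty$, then $\Delta^2\le\frac52\,p\,C_\Pi\,r/v_0$.*

**Lemma 4.** *We have $C_\Pi\le C^p$, uniformly in $v_0$.* ∎

### 4.3. Proof of Theorem 2

By tightness, $\hat\rho_j=\mu[\rho]$ for some limit point $\mu$ of $(\mu_K)$. Put $c=r/s$. Both claims are trivial for $c\le1$, so let $c>1$.

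For (i), put $u=\max(a,c^{-1/4})$. Choose $\phi$ equal to $0$ on $[-u,u]$ and to $1$ outside $[-2u,2u]$, with $|\phi'|\le C/u$ and $|\phi''|\le C/u^2$. By (2), (9) and Lemma 3,
$$\mu[\rho]\le Cu+\mu[\phi]\le C\big(u+\sqrt s+u^{-1}c^{-1/2}\big).$$
This proves (i).

For (ii), constants may also depend on $R$. Put $\mathcal E=a+a^2\sqrt{c/s}$. Since $s\le R/c$,
$$\mathcal E\le Cs\log^2(1/s)\le Cc^{-3/4}.\tag{10}$$

*Step 1: a test function.* We construct an approximation to the remaining duration of an excursion out of the spike. Define $\Psi$ by
$$\Psi(0)=0,\qquad\Psi'(z)=2\int_0^\infty e^{-t^2-zt}\,dt,$$
and put $\Theta(z)=z\Psi'(z)/2$. Integration by parts gives $\Psi''=\Theta-1$. For $z\ge0$,
$$0<\Psi'\le\Psi'(0)=\sqrt\pi,\qquad-1\le\Psi''\le0,\qquad0\le\Theta\le\min(1,z).$$

Next let
$$\chi(x)=\operatorname{sgn}(x)\,\rho(x)\,(1-e^{-|x|/s}),\qquad w(x)=\int_0^x\chi\ \ge0.$$
Differentiating $m\chi$ gives the exact identity
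$$\chi'-P'\chi=2\kappa e^{-x^2/2v_1}\bar\rho-x\chi/v_1.\tag{11}$$
In particular, $w$ is $C^2$. Since $\rho$ increases with $|x|$ on $I$, we have $w\le a\rho$ there, and (9) gives
$$\nu[w;I]\le Ca^2.\tag{12}$$

Set $z=w(x)\sqrt{cy/2}$ and $F=(2/c)\Psi(z)$. Then
$$F_{xx}-gF_x=y\chi^2(\Theta-1)+\sqrt{2y/c}\;\Psi'(z)(\chi'-g\chi),\qquad c\,(g^2-v)F_v=\Theta\,(h/y^2-1).$$
Equation (7) says that $\nu[F_{xx}-gF_x]+c\,\mu[(g^2-v)F_v]=0$. Put $\Lambda=y\chi^2/Y$, so that $0\le\Lambda\le\rho$. Using (11), we obtain
$$\mu[\rho]=\sqrt{2/c}\,(2\kappa T_1-T_2)+\mu[D],\tag{13}$$
where
$$T_1=\nu\big[\sqrt y\,\Psi'(z)\,e^{-x^2/2v_1}\bar\rho\big],\qquad T_2=\nu\big[\sqrt y\,\Psi'(z)\,\chi\,(x/v_1+g-P')\big],$$
$$D=(\rho-\Lambda)-\Theta(1-\Lambda)+\Theta h/y^2.$$

*Step 2: the remainder.* On $I$, the bounds (8) give $|D|\le\rho+Cz/y^2$. Using $Y\le2y$, $y\ge s\eta$ and (12),
$$\mu[|D|;I]\le Ca+C\sqrt c\;\nu[wy^{-1/2};I]\le C\mathcal E.$$
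Off $I$, both $\rho-\Lambda$ and $\Theta(1-\Lambda)$ lie in $[0,1-\Lambda]$. Moreover,
$$1-\Lambda\le(1-y/Y)+2(1-|\chi|)\le s\eta/Y+2\bar\rho+2s^2,\qquad h/y^2\le Cs(1+x^2)/Y.$$
By (9), $\mu[|D|;I^c]\le Cs$. Hence $|\mu[D]|\le C\mathcal E$.

*Step 3: the likelihood term.* By (8) and (9), $|T_1|+|T_2|\le C$. So (10) and (13) already give $\mu[\rho]\le Cc^{-1/2}$. Cauchy–Schwarz now improves the bound on $T_2$:
$$|T_2|\le C\,\nu[y\chi^2]^{1/2}\,\nu[1+x^2]^{1/2}\le C\mu[\rho]^{1/2}\le Cc^{-1/4}.$$

*Step 4: the main term.* On $I$ we have $|\Psi'(z)e^{-x^2/2v_1}-\sqrt\pi|\le z+Ca^2$, and (12) gives $\nu[z;I]\le C\mathcal E$. Off $I$ we use $\nu[\bar\rho;I^c]\le Cs^2$. Therefore $T_1=\sqrt\pi\,\nu[\sqrt y\,\bar\rho]+O(\mathcal E)$. By Lemma 2 and (8),
$$\nu[\sqrt y\,\bar\rho]=\nu[\sqrt y\,h]+O(a)=\nu[y^{5/2}]+O(a)=\mu[y^{3/2}]+O(a).$$
Since $y^2=\mu[h\mid v]$, Jensen's inequality gives
$$\mu\big[|y^{3/2}-1|\big]\le\mu\big[|y^2-1|\big]\le\mu\big[|h-1|\big]\le\mu[\rho]+Ca.$$
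Thus $T_1=\sqrt\pi+O(c^{-1/2})$, and (13) becomes
$$\mu[\rho]=2\kappa\sqrt{2\pi/c}+O(c^{-3/4}).$$
Substituting $\kappa=\delta/\big((1-\delta)\sqrt{2\pi v_1}\big)$ proves (ii). ∎

## 5. Examples

### 5.1. Small $n$ large $p$ regression

Consider linear regression with response $\mathbf y\in\mathbb R^n$ and an arbitrary design $\mathbf X$. Give the noise variance an independent inverse gamma prior $IG(a_0,b_0)$ and integrate it out. Then
$$\ell(\boldsymbol\beta)=(n/2+a_0)\log\big(2b_0+\|\mathbf y-\mathbf X\boldsymbol\beta\|^2\big)+\text{const}.$$
With full gradients, Assumption 1 holds for $B=(n+2a_0)\max_j\|\mathbf X_j\|/\sqrt{8b_0}$. Logistic, Huber and Student regression satisfy it with any batch size.

Take $\delta=1/2$, $v_1=1$ and $\omega_k=\epsilon_k$. For any fixed data set, every predictor is then reported with inclusion probability $(2+o(1))\sqrt{v_0}$ as $v_0\to0$. The constants grow with $B$, so how narrow the spike must be depends on the data.

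### 5.2. Sparse layers of a neural network

The proof of Theorem 2 uses neither unbiasedness of $\mathbf b$ nor any property of the other coordinates. It needs only that $|g_k-P'(x_k)|\le B$ for the coordinate in question, with $g_k$ determined before $\boldsymbol\xi_k$ is drawn. The theorem therefore applies to any network weight whose likelihood gradient is clipped. It also applies without clipping to an output layer with bounded features and a Lipschitz loss.

The collapse comes from accumulating the prior's gradient in step 2 of Algorithm 1. This is done in [6] and, according to [7], in the implementation of [2]. Suppose that step 2 accumulates only $\mathbf b^2$. Then $G$ lies between constants independent of $v_0$. Tightness, (6) and the first claim of Lemma 2 keep their proofs, so (3) gives $\hat\rho_j\ge1/C$ for every $r$. This change prevents the collapse, although it need not remove the bias.

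## 6. Conclusion

For PSGLD with a spike-and-slab prior, a vanishing forgetting rate does not by itself remove the error from the omitted correction term. The deciding quantity is $\omega_k/(\epsilon_kv_0)$. When its limit is small, the sampler is accurate. When its limit is large and the spike is narrow, the output is sparse whatever the data say.

Theorem 1 locates the threshold, but it leaves the order of a small bias between $r/v_0$ and $\sqrt{r/v_0}$. Our results concern long-run averages. They do not cover the smoothing of latent variables, the learning of hyperparameters, or the pruning used in [6].

## Appendix A. Limit points of the weighted empirical measures

*Proof of Lemma 1.* Here implied constants may depend on $s$ and on the test function. Let $F$ have bounded derivatives of orders one to three. Taylor's formula and (5) give
$$F(x_k,V_k)-F(x_k,V_{k-1})=\omega_k(g_k^2-V_k)F_v+O(\omega_k^2),$$
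$$F(x_{k+1},V_k)-F(x_k,V_k)=\epsilon_kG(V_k)(F_{xx}-g_kF_x)+d_k+O(\epsilon_k^{3/2}).$$
The derivatives are evaluated at $(x_k,V_k)$, and the $d_k$ are martingale differences with $\mathbb Ed_k^2=O(\epsilon_k)$. Since $\sum_k\epsilon_k/S_k^2<\infty$, martingale convergence and Kronecker's lemma give $S_K^{-1}\sum_{k\le K}d_k\to0$ almost surely. The same holds with bounded deterministic weights.

For tightness, take a smooth convex $f\ge0$ that vanishes on $[-L,L]$, with $f''\le2/L$ and with $|f'|=1$ outside $[-2L,2L]$. For large $L$, (2) gives $g_kf'(x_k)\ge|f'(x_k)|$. Summing the second expansion and using $f\ge0$, we get $\liminf_K\mu_K[G(f''-gf')]\ge0$. By (5),
$$\limsup_K\mu_K(|x|\ge2L)\le\frac{10}{s\eta L}.$$

The set $\{x\ne0,\ |g-P'(x)|>B\}$ is open and $\mu_K$-null, so it is $\mu$-null. Summing the second expansion for $f\in C_c^\infty$ gives (6). For $0<r<\infty$, adding both expansions and summing gives (7).

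For $r=\infty$, multiply the sum of the two expansions by $\epsilon_k/\omega_k$ before summing over $k$. These weights eventually decrease to zero, so the left side stays bounded by Abel summation. After division by $S_K$, only the term $\mu_K[(g^2-v)F_v]$ survives, which gives (7).

A countable family of test functions, dense in the $C^2$ norm, provides a single exceptional null set. Taking expectations in the expansions proves the claims for $\mathbb E\mu_K$. ∎

## Appendix B. The entropy cost of forgetting

*Proof of Proposition 1.* For a pair $(\mathbf X,\mathbf V)$ with joint Lebesgue density $q$, put
$$H(\mathbf X,\mathbf V)=\mathbb E\log\frac{q(\mathbf X,\mathbf V)}{\Pi(\mathbf X)}.$$
If $\mathbf V\in[0,16/s^2]^p$, then $H\ge-p\log(16/s^2)$. Write $H_k=H(\boldsymbol\beta_k,\mathbf V_{k-1})$, and let $\mathcal I$ denote mutual information. The steps below show inductively that $(\boldsymbol\beta_k,\mathbf V_{k-1})$ has a bounded density and finite second moments, so $H_k$ is finite.

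*Step 1: updating the preconditioner.* The mini-batch $\zeta_k$ is independent of $(\boldsymbol\beta_k,\mathbf V_{k-1})$. Given $\zeta_k$, the update multiplies $\mathbf V_{k-1}$ by $1-\omega_k$ and translates it by a function of $\boldsymbol\beta_k$. This map multiplies volume by $(1-\omega_k)^p$. Removing the conditioning on $\zeta_k$ gives
$$H(\boldsymbol\beta_k,\mathbf V_k)=H_k-p\log(1-\omega_k)-M_k,\qquad M_k=\mathcal I(\zeta_k;\boldsymbol\beta_k,\mathbf V_k)\ge0.\tag{14}$$

*Step 2: updating the parameter.* Write $G_k=G(\mathbf V_k)$. With an independent Brownian motion $\mathbf W$, interpolate by
$$\mathbf X_t=\boldsymbol\beta_k-tG_k\mathbf g_k+\sqrt{2G_k}\,\mathbf W_t,\qquad0\le t\le\epsilon_k.$$
Let $q_t$ be the density of $(\mathbf X_t,\mathbf V_k)$. The drift is bounded, so the transition density is at most a constant times the driftless one at time $2t$. Hence the $q_t$ are uniformly bounded. They also have bounded second moments and converge to $q_0$ in $L^1$ as $t\to0$. It follows that $H(\mathbf X_t,\mathbf V_k)$ is continuous at $t=0$.

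For $t>0$ and fixed $\mathbf v$, the conditional density $q_t(\cdot\mid\mathbf v)$ is a mixture of Gaussians with covariance $2t\operatorname{diag}G(\mathbf v)$. It is smooth, and its Fisher information is at most $5p/(2ts)$. With $\bar{\mathbf g}_t=\mathbb E[\mathbf g_k\mid\mathbf X_t,\mathbf V_k]$, we have
$$\partial_tq_t=\nabla_x\cdot\big(G(\mathbf v)(\nabla_xq_t+\bar{\mathbf g}_tq_t)\big).$$

We use the chain rule for entropy [20, Chapter 10]: if densities with finite second moments satisfy $\partial_tq+\nabla\cdot(\mathbf wq)=0$, with $\mathbf w$ and $\nabla\log q$ in $L^2(q\,dx\,dt)$, then $\int q\log q$ is absolutely continuous with derivative $\int\mathbf w\cdot\nabla q$. Put
$$\mathbf u_t=\nabla_x\log(q_t/\Pi),\qquad J_{k,t}=\mathbb E[\mathbf u_t\cdot G_k\mathbf u_t].$$
Since $U$ is Lipschitz, for almost every $t>0$ we obtain
$$\frac d{dt}H(\mathbf X_t,\mathbf V_k)=-J_{k,t}-\mathbb E\big[\mathbf u_t\cdot G_k(\bar{\mathbf g}_t-\nabla U(\mathbf X_t))\big]\le-\frac{J_{k,t}}2+\frac1{2\eta}\mathbb E|\bar{\mathbf g}_t-\nabla U(\mathbf X_t)|^2.\tag{15}$$

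*Step 3: the mini-batch.* The gradient is not unbiased given $\mathbf V_k$, because both use $\zeta_k$. The term $M_k$ in (14) pays for this. Pinsker's inequality, applied to the conditional law of $\zeta_k$, gives
$$\mathbb E\big|\mathbb E[\mathbf g_k\mid\boldsymbol\beta_k,\mathbf V_k,\mathbf X_t]-\nabla U(\boldsymbol\beta_k)\big|^2\le2pB^2\big(M_k+\mathcal I(\zeta_k;\mathbf X_t\mid\boldsymbol\beta_k,\mathbf V_k)\big).$$
The last information term is at most the expected relative entropy between the Gaussian step and the same step with $\mathbf b$ removed. This is at most $tpB^2/(4\eta)$. With $e_{k,t}=\mathbb E|\nabla U(\mathbf X_t)-\nabla U(\boldsymbol\beta_k)|^2$, Jensen's inequality yields
$$\mathbb E|\bar{\mathbf g}_t-\nabla U(\mathbf X_t)|^2\le2e_{k,t}+4pB^2M_k+p^2B^4t/\eta.\tag{16}$$

*Step 4: summation.* Combining (14)–(16),
$$H_{k+1}-H_k+\frac12\int_0^{\epsilon_k}\!J_{k,t}\,dt\le-p\log(1-\omega_k)-\Big(1-\frac{2pB^2\epsilon_k}\eta\Big)M_k+\frac1\eta\int_0^{\epsilon_k}\!e_{k,t}\,dt+O(\epsilon_k^2).$$
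The term containing $M_k$ is nonpositive for large $k$.

Write $\langle A\rangle_K=S_K^{-1}\sum_{k\le K}\int_0^{\epsilon_k}A_{k,t}\,dt$. We claim that $\langle e\rangle_K\to0$. By Lemmas 1 and 2, (3) and (5), the $x$-marginals of all limit points of $\mathbb E\mu_K$ are dominated by one integrable function. So the iterates spend, on average, an arbitrarily small fraction of time outside a suitable compact set that avoids the coordinate hyperplanes. The function $\nabla U$ is bounded, and it is uniformly continuous near that set. Since $\mathbb E|\mathbf X_t-\boldsymbol\beta_k|^2=O(\epsilon_k)$, the claim follows.

As $H_k$ is bounded below, we conclude that
$$\limsup_K\,\langle J\rangle_K\le2pr.\tag{17}$$

*Step 5: from Fisher information to bias.* For a probability density $f$ with respect to $\Pi$, comparing total variation with the Hellinger affinity gives
$$\|f\Pi-\Pi\|_{TV}^2\le1-\Pi[\sqrt f]^2=\operatorname{Var}_\Pi\sqrt f\le\frac{C_\Pi}4\,\Pi\big[f|\nabla\log f|^2\big].$$
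Apply this conditionally on $\mathbf V_k$ and use $G_k\ge s/5$. For continuous $\phi$ with values in $[0,1]$,
$$\big|\mathbb E\phi(\mathbf X_t)-\Pi[\phi]\big|^2\le\frac{5C_\Pi}{4s}J_{k,t}.$$
The argument used for $\langle e\rangle_K$ also shows that $\langle\mathbb E\phi(\mathbf X_t)\rangle_K-\mathbb E\hat\phi_K\to0$. Jensen's inequality and (17) complete the proof. ∎

## Appendix C. A Poincaré inequality uniform in the spike width

*Proof of Lemma 4.* It suffices to treat bounded smooth functions. Let $q\in\mathcal Q$. For $x,u\ge0$,
$$q(x+u)\le q(x)\,e^{Bu}\max\big(e^{-u/s},e^{-u^2/2v_1}\big),$$
so $\int_x^\infty q\le Cq(x)$. If $f(0)=0$, Fubini's theorem gives $\int_0^\infty f^2q\le C\int_0^\infty|ff'|\,q$, and the same holds on the negative half-line. By Cauchy–Schwarz, $\operatorname{Var}_qf\le C\,q[f'^2]$ for every $f$.

Let $\lambda$ be $m$ restricted to $[-1,1]$ and normalized. By (3), $\lambda\le Cq$ for every $q\in\mathcal Q$. Hence, for independent $T\sim q$ and $T'\sim\lambda$,
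$$\mathbb E\big(f(T)-f(T')\big)^2\le C\operatorname{Var}_qf\le C\,\mathbb Ef'(T)^2.\tag{18}$$

Take independent $\mathbf X\sim\Pi$ and $\mathbf X'\sim\lambda^{\otimes p}$, and put $\mathbf Z^j=(X_1',\dots,X_j',X_{j+1},\dots,X_p)$. All one-coordinate conditional laws of $\Pi$ lie in $\mathcal Q$. Therefore the law of $\mathbf Z^{j-1}$ is at most $C^{j-1}\Pi$, and (18) applies to its $j$-th coordinate given the others. Thus
$$\operatorname{Var}_\Pi f\le\mathbb E\big(f(\mathbf X)-f(\mathbf X')\big)^2\le p\sum_{j=1}^p\mathbb E\big(f(\mathbf Z^{j-1})-f(\mathbf Z^j)\big)^2\le p\sum_{j=1}^pC^j\,\Pi[(\partial_jf)^2].$$
Enlarging $C$ absorbs the factor $p$. ∎
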